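# What N continuous paths reveal about the diffusion coefficient of an inhomogeneous stochastic differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $N$ independent solutions of a one-dimensional stochastic differential equation whose coefficients depend on time and space. A continuous record is usually said to determine the diffusion coefficient. In this model it determines $\sigma^2(t,x)$ only on the $N$ graphs, which form a null set. We find how accurately the whole surface can be recovered on a compact rectangle. We build a least squares estimator whose error is bounded, up to an exponentially small term, by the mixed modulus of smoothness of $\sigma^2$ with steps $N^{-2}$ in time and $N^{-1}$ in space. On Sobolev classes with regularity $\beta_1$ in time and $\beta_2$ in space, the minimax squared risk is $N^{-2\max(2\beta_1,\beta_2)}$. It is attained adaptively and without logarithmic loss. We also determine the order of the number of paths needed for stability of the Gram matrix used in projection estimation of the drift. For high-frequency discrete observations, we obtain the minimax rate and the frequency at which it saturates.

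*Keywords:* Adaptive estimator, Diffusion coefficient, Gram matrix, Local time, Minimax rate, Time-dependent coefficients.

*2020 MSC:* Primary 62G05, Secondary 62M05, 41A25

## 1. Introduction

Nonparametric inference on the diffusion coefficient of a stochastic differential equation (SDE) is traditionally based on discrete observations. We refer to Genon-Catalot *et al.* [8] for a coefficient depending on time, to Florens-Zmirou [7] and Hoffmann [10] for a coefficient depending on space, and to Ella-Mintsa [6] for independent and identically distributed (*i.i.d.*) homogeneous paths. In these models continuous observation leaves nothing to estimate, because the quadratic variation gives the coefficient at all times or on the whole visited interval.

Comte and Genon-Catalot [4], following their work [3] on homogeneous equations, study $N$ *i.i.d.* processes

$$dX_i(t)=b(t,X_i(t))dt+\sigma(t,X_i(t))dW_i(t),\quad X_i(0)=x_0,\quad i\in\{1,\dots,N\},\tag{1}$$

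driven by independent Brownian motions and observed continuously on $[0,T]$. They estimate $b$ by projection on $m_1$ functions of time and $m_2$ functions of space. Their minimax rate on $\mathbf I=[\epsilon,T]\times A$ is governed by the harmonic mean $\bar\beta$ of the two regularity indices. They leave $\sigma$ unknown and mention its estimation from discrete data as a topic for further work.

In model (1), however, there is already an estimation problem for $a=\sigma^2$ with continuous data. The quadratic variations give $a$ exactly on $N$ curves and nowhere else. We ask how much of the surface these curves determine.

At a fixed time, the paths leave gaps of width about $1/N$. A fixed level waits only about $1/N^2$ for its next visit, since this is the time the nearest path needs to reach it. We show that both scales can be exploited at once: the graphs behave like a grid of $N$ lines of constant $x$ together with $N^2$ lines of constant $t$. To this end, we replace tensor product spaces by the infinite-dimensional blending spaces of Gordon [9]. The main difficulty is to prove that least squares on such a space is stable.

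Our results are as follows. First, a single estimator satisfies, for all $\alpha_1,\alpha_2$ up to a chosen order,

$$\mathbb E\|\widehat a-a\|^2\le C N^{-2(2\alpha_1+\alpha_2)}\|\partial_t^{\alpha_1}\partial_x^{\alpha_2}a\|^2+Ce^{-cN},$$

and these exponents are optimal. On the Sobolev classes of [4], the rate is thus governed by the maximum of $2\beta_1$ and $\beta_2$. Second, the empirical Gram matrix of [4] is stable up to $\min(\sqrt{m_1},m_2)\asymp N/\log N$, and not beyond. The sufficient condition of [4], in the spirit of Cohen *et al.* [2], is $m_2\lesssim N/\log N$ together with $m_1m_2\le NT$. Third, with $n\ge N^{\bar\beta}$ observations per path, the minimax squared risk is

$$(Nn)^{-2\bar\beta/(2\bar\beta+2)}+N^{-2\max(2\beta_1,\beta_2)}.$$

The closest results that we know are the following. Yi *et al.* [18] recover a time-dependent velocity field from $N$ trajectories of an ordinary differential equation. In dimension one their rate is $n^{-2\beta_1}\vee N^{-2\beta_2}$, so regularity in time does not improve the dependence on $N$. Ribordy [16] studies homogeneous diffusions and proves that, in dimension at least three, $N$ limits the accuracy for the diffusion coefficient at every sampling frequency. The minimax rate in that regime is left open there. Sampling along curves is studied for band-limited functions by Jaye and Mitkovski [11] and, with random curves, by Rastogi and Kumar [14]. The idea of removing logarithms by adapting the scale to the local holes of a random design comes from the theory of *i.i.d.* point samples, see Krieg and Sonnleitner [12].

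Section 2 states the assumptions and Section 3 defines the estimator. Section 4 deals with stability (Theorems 1 and 2). Section 5 gives the risk bound and its optimality (Theorems 3 and 4), and Section 6 treats discrete observations (Theorem 5). Section 7 concludes. The proofs are in Section 8, and the classical inequalities they use are stated in Section 9.

## 2. Assumptions

Fix $0<\epsilon<T$, a compact interval $A$ of positive length, and $K>1$. We denote by $\mathcal C_K$ the set of pairs $(b,a)$ of measurable functions on $[0,T]\times\mathbb R$ such that:

- [H-(i)] $|b(t,x)|\le K$,
- [H-(ii)] $1/K\le a(t,x)\le K$,
- [H-(iii)] $|a(t,x)-a(t',x')|\le K(|t-t'|^{1/2}+|x-x'|)$.

We assume throughout that $(b,a)\in\mathcal C_K$ and $\sigma=\sqrt a$. In contrast with [4], the drift is bounded, but it need not be continuous.

We also fix an integer $r\ge1$, the order of the method. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $K,\epsilon,T,A,x_0,r$ and, in Theorems 4 and 5, on the regularity class.

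By Theorem 1.2 of Menozzi *et al.* [13], applied with a bounded drift, the equation has a unique weak solution from every starting point. This solution is Markov, and its transition densities satisfy, for $t<t'$,

$$\frac{c}{\sqrt{t'-t}}\,e^{-C(x'-x)^2/(t'-t)}\le p_{t,t'}(x,x')\le \frac{C}{\sqrt{t'-t}}\,e^{-c(x'-x)^2/(t'-t)}.\tag{2}$$

In particular, the density $p_t$ of $X_i(t)$ satisfies

$$p_t(x)\le C\ \text{ on }[\epsilon,T]\times\mathbb R,\qquad p_t(x)\ge c\ \text{ on }\mathbf I.\tag{3}$$

We write $X$ for a generic path and $(\mathcal F_t)$ for its filtration. The exponential martingale inequality gives

$$\mathbb P\Big(\sup_{t\le u\le t'}|X(u)-X(t)|\ge z\,\Big|\,\mathcal F_t\Big)\le 2e^{-cz^2/(t'-t)}.\tag{4}$$

## 3. Definition of the estimator

**Notations.** A box is a product $Q=J\times B\subset\mathbf I$ of two intervals. We write $|Q|,|J|,|B|$ for Lebesgue measures, $\|\cdot\|_Q$ for the norm of $\mathbb L^2(Q)$, and $\|\cdot\|=\|\cdot\|_{\mathbf I}$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. The empirical norm on $Q$ is given by

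$$\|v\|_{N,Q}^2=\frac1N\sum_{i=1}^N\int_0^T (v^2\mathbf 1_Q)(t,X_i(t))\,dt.\tag{5}$$

### 3.1. Projection spaces

For $l\ge0$, let $\mathcal Q_l$ be the partition of $\mathbf I$ obtained by cutting $[\epsilon,T]$ into $4^l$ equal intervals and $A$ into $2^l$ equal intervals. Each box of $\mathcal Q_l$ has eight children in $\mathcal Q_{l+1}$. The blending space on $Q=J\times B$ is

$$V(Q)=\Big\{v(t,x)=\sum_{j=0}^{r-1}t^jg_j(x)+\sum_{k=0}^{r-1}x^kf_k(t):\ g_j\in\mathbb L^2(B),\ f_k\in\mathbb L^2(J)\Big\}.$$

Let $P_J$ and $P_B$ be the orthogonal projections on polynomials of degree less than $r$, acting on $t\in J$ and on $x\in B$ respectively. The space $V(Q)$ is closed in $\mathbb L^2(Q)$. The projection $a_Q$ of $a$ on $V(Q)$ is the continuous function given by

$$a-a_Q=({\rm Id}-P_J)({\rm Id}-P_B)a.\tag{6}$$

Almost surely, the occupation measure of each path has a bounded density. Hence (5) does not depend on the versions of $g_j,f_k$, and it is a continuous quadratic form on $V(Q)$.

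Given $\tau\in(0,1]$, we call $Q$ *stable* if

$$\|v\|_{N,Q}^2\ge\tau\|v\|_Q^2\quad\text{for all }v\in V(Q).\tag{7}$$

### 3.2. Least squares on a random partition

The function $t\mapsto a(t,X_i(t))$ is observed, since it is the derivative of the quadratic variation of $X_i$. On a stable box, the data therefore determine the unique minimizer

$$\widehat a_Q=\arg\min_{v\in V(Q)}\|a-v\|_{N,Q}^2 .$$

Set $\ell=\lfloor\log_2N\rfloor$. If $\mathbf I$ is not stable, put $\widehat a=0$. Otherwise, start from $\mathbf I$ and repeatedly split any box of level less than $\ell$ whose children are all stable. This produces a partition of $\mathbf I$ into stable boxes, which we call *leaves*. We put $\widehat a=\widehat a_Q$ on each leaf $Q$.

The construction uses only $r$ and $\tau$. It involves neither the drift nor the regularity of $a$.

## 4. Stability

### 4.1. Stability of a box

The following result underlies all our upper bounds for continuous observations.

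**Theorem 1.** *There is a constant $\tau_0\in(0,1]$ such that, for $\tau\le\tau_0$, $N\ge1$, $l\ge0$ and $Q\in\mathcal Q_l$,*

$$\mathbb P(Q\text{ is not stable})\le C\exp(-cN2^{-l}).$$

*The same bound holds if one path is omitted from the sum in (5).*

A path meets $Q$ with probability at most $C2^{-l}$, see (13). So a bounded expected number of visiting paths already controls the infinite-dimensional space $V(Q)$ with probability close to one. The matrix Chernoff inequality used in [4] cannot give this, because its bound is proportional to the dimension.

### 4.2. The Gram matrix of the projection method

Let $(\varphi_j)_{j\ge0}$ and $(\psi_k)_{k\ge0}$ be the orthonormal trigonometric bases of $\mathbb L^2([\epsilon,T])$ and $\mathbb L^2(A)$, ordered by frequency. For $\mathbf m=(m_1,m_2)$ with odd entries, let $S_{\mathbf m}$ be spanned by the products $\varphi_j(t)\psi_k(x)$, $j<m_1$, $k<m_2$. The drift estimator of [4] inverts the empirical Gram matrix $\widehat\Theta_{\mathbf m}$ of these products. Its smallest eigenvalue is

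$$\lambda_{\min}(\widehat\Theta_{\mathbf m})=T^{-1}\min\{\|v\|_{N,\mathbf I}^2:\ v\in S_{\mathbf m},\ \|v\|=1\}.$$

**Theorem 2.** *Let $D(\mathbf m)=\min(\sqrt{m_1},m_2)$.*

*(i) Let $D_0\ge1$. With probability at least $1-CD_0^3e^{-cN/D_0}$,*

$$\lambda_{\min}(\widehat\Theta_{\mathbf m})\ge\frac{\tau_0}{4T}\quad\text{simultaneously for all }\mathbf m\text{ with }D(\mathbf m)\le D_0.$$

*(ii) If $N\to\infty$ and $D(\mathbf m)\log N/N\to\infty$, then $\lambda_{\min}(\widehat\Theta_{\mathbf m})\to0$ in probability.*

Taking $D_0$ equal to a small multiple of $N/\log N$, we see that $N/\log N$ is the exact order of the threshold. In particular, $m_2$ can be arbitrarily large when $m_1\le c(N/\log N)^2$.

## 5. Optimal rate for continuous observations

### 5.1. Upper bound

Let $\nabla_{1,u}$ and $\nabla_{2,z}$ be the forward differences with step $u$ in time and step $z$ in space. The mixed modulus of smoothness is

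$$\omega_r(a;\delta_1,\delta_2)=\sup_{0<u\le\delta_1,\ 0<z\le\delta_2}\|\nabla_{1,u}^r\nabla_{2,z}^r\,a\|.$$

Here the difference is set to zero unless all the points it involves lie in $\mathbf I$.

**Theorem 3.** *For $\tau\le\tau_0$, $N\ge1$ and every $(b,a)\in\mathcal C_K$,*

$$\mathbb E\|\widehat a-a\|^2\le\frac C\tau\,\omega_r(a;N^{-2},N^{-1})^2+Ce^{-cN}.\tag{8}$$

*If the restriction of $a$ to $\mathbf I$ belongs to $V(\mathbf I)$, then $\widehat a=a$ in $\mathbb L^2(\mathbf I)$ with probability at least $1-Ce^{-cN}$.*

Writing differences as integrals of weak derivatives gives, for integers $0\le\alpha_1,\alpha_2\le r$,

$$\omega_r(a;\delta_1,\delta_2)\le4^r\delta_1^{\alpha_1}\delta_2^{\alpha_2}\|\partial_t^{\alpha_1}\partial_x^{\alpha_2}a\|.\tag{9}$$

This yields the bound announced in the introduction.

### 5.2. Lower bound

Let $\mathcal D$ be a finite nonempty subset of $\mathbb N^2\setminus\{(0,0)\}$ and let $R>0$. Define

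$$\mathcal W(\mathcal D,R)=\{(b,a)\in\mathcal C_K:\ \|\partial_t^{\alpha_1}\partial_x^{\alpha_2}a\|\le R\ \text{ for all }\alpha\in\mathcal D\},\qquad s=\max_{\alpha\in\mathcal D}(2\alpha_1+\alpha_2).$$

**Theorem 4.** *For all $N\ge1$,*

$$cN^{-2s}\le\inf_{T_N}\ \sup_{(b,a)\in\mathcal W(\mathcal D,R)}\mathbb E\|T_N-a\|^2\le CN^{-2s},$$

*where the infimum is over all estimators based on the $N$ continuous paths. The lower bound holds even if the drift is known to be zero. For fixed $\tau\le\tau_0$, the estimator $\widehat a$ attains this rate for all $R$ and all $\mathcal D\subset\{0,\dots,r\}^2$ simultaneously.*

The anisotropic Sobolev classes of [4] correspond to

$$\mathcal D=\{(\beta_1,0),(0,\beta_2)\},\qquad s=\max(2\beta_1,\beta_2).\tag{10}$$

One derivative in time thus gives a squared risk $N^{-4}$, as do two derivatives in space. A square integrable mixed derivative $\partial_t\partial_xa$ gives $N^{-6}$.

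### 5.3. Case of the trigonometric basis

Let $(a_{j,k})$ be the matrix of coefficients of $a$ in the basis $\varphi_j(t)\psi_k(x)$. Parseval's identity, applied to the differences of the periodic extension of $a$, turns (8) into

$$\mathbb E\|\widehat a-a\|^2\le\frac C\tau\sum_{j,k}\Big(1\wedge\frac j{N^2}\Big)^{2r}\Big(1\wedge\frac kN\Big)^{2r}a_{j,k}^2+Ce^{-cN}.$$

A projection estimator keeps a finite rectangle of this matrix and loses the rest. The estimator $\widehat a$ essentially loses only the corner where both $j\gtrsim N^2$ and $k\gtrsim N$.

For example, an additive coefficient $a(t,x)=f(t)+g(x)$ is recovered exactly from finitely many paths, with probability at least $1-Ce^{-cN}$. The same is true of a product $\sigma(t,x)=f(t)g(x)$, if the least squares step is applied to $\log a$.

## 6. Optimal rate for discrete observations

Suppose now that the paths are observed at times $t_k=k\Delta$, $0\le k\le n$, with $\Delta=T/n$. Let $\beta_1,\beta_2\ge1$ be integers and let $2/\bar\beta=1/\beta_1+1/\beta_2$.

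**Theorem 5.** *Let $\mathcal D$ and $s$ be given by (10). For all $N\ge1$ and $n\ge N^{\bar\beta}$,*

$$\inf_{T_{N,n}}\ \sup_{(b,a)\in\mathcal W(\mathcal D,R)}\mathbb E\|T_{N,n}-a\|^2\asymp (Nn)^{-\frac{2\bar\beta}{2\bar\beta+2}}+N^{-2s},\tag{11}$$

*where the infimum is over all estimators based on the discrete observations, and the implied constants do not depend on $N,n$.*

The first term is the rate of bivariate regression with $Nn$ independent observations. The two terms balance at

$$n^\star=N^{2s(\bar\beta+1)/\bar\beta-1},\tag{12}$$

which always lies in the range of the theorem. Up to $n^\star$, the dependence within each path costs nothing in the rate. Beyond $n^\star$, sampling faster does not improve it. For $\beta_1=\beta_2=\beta$, we have $n^\star=N^{4\beta+3}$.

The upper bound is attained by regressing squared increments on piecewise polynomials, over a partition chosen as in Section 3.2.

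## 7. Concluding remarks

In an inhomogeneous SDE, continuous observation of $N$ paths determines the diffusion coefficient down to the scales $N^{-2}$ in time and $N^{-1}$ in space. Only variations that are rapid at both scales escape observation. Up to a logarithm, the same scales give the stability threshold of the projection method.

Some questions remain. The threshold $\tau$ must be smaller than a constant depending on $K$, and we have not studied its calibration or the numerical computation of $\widehat a$. The estimator of Theorem 5 uses the values of $\beta_1,\beta_2$, and the range $n<N^{\bar\beta}$ is not covered. Finally, the proof of Theorem 1 relies on local time, so higher dimensions require another argument.

## 8. Proofs

For $Q=J\times B\in\mathcal Q_l$, set $h=2^{-l}$, so that $|J|=(T-\epsilon)h^2$ and $|B|=|A|h$. Let $H_Q$ be the event that the graph of $X$ meets the closure of $Q$. Conditioning at the left end of $J$ and using (3) and (4), we get

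$$\mathbb P(H_Q)\le C\int_{\mathbb R}e^{-c\,{\rm dist}(x,B)^2/|J|}dx\le Ch.\tag{13}$$

### 8.1. Proof of Theorem 1

Let $(t_Q,x_Q)$ be the lower left corner of $Q$. We map $Q$ onto the unit square and set

$$Y_u=\frac{X(t_Q+|J|u)-x_Q}{|B|},\qquad u\in[0,1].$$

This is a diffusion with drift bounded by $C$. Its squared diffusion coefficient $\widetilde a$ lies in $[c,C]$ and satisfies [H-(iii)] with constant $C$. By (3), the density of $Y_u$ is at most $Ch$ on $\mathbb R$ and at least $ch$ on $[0,1]$. The transition densities of $Y$ satisfy the upper bound in (2). Hence the density of $(Y_u,Y_{u'})$ at $(y,y')$ is at most

$$Ch\,|u-u'|^{-1/2}e^{-c(y-y')^2/|u-u'|}.\tag{14}$$

Let $e=(e_0,\dots,e_{r-1})^\top$ be the vector of the first $r$ orthonormal polynomials on $[0,1]$, with $e_0=1$. Let $\mathbb H=\mathbb L^2([0,1];\mathbb R^r)$, whose elements we extend by zero outside $[0,1]$. In the rescaled variables, $\|\cdot\|$ denotes the norm of $\mathbb H$ or of $\mathbb L^2([0,1]^2)$. Each $v$ in the blending space of the unit square can be written as

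$$v(u,y)=e(u)^\top g(y)+e(y)^\top f(u),\qquad \|v\|^2=\|g\|^2+\|f\|^2,$$

where $g,f\in\mathbb H$ and the coordinates of $f$ are orthogonal to those of $e$.

Let $L_u^y$ be the local time of $Y$. It is jointly continuous, because $Y$ spends zero time at every level (Revuz and Yor [15], Theorem VI.1.7). Put $w(u,y)=\widetilde a(u,y)\mathbf 1_{[0,1]}(y)$. The occupation times formula gives

$$q(v):=\int_0^1(wv^2)(u,Y_u)\,du=\int_0^1 g^\top Mg\,dy+\int_0^1f^\top\Psi f\,du+2\langle f,Ug\rangle,\tag{15}$$

where

$$M(y)=\int_0^1e(u)e(u)^\top dL_u^y,\qquad \Psi(u)=w(u,Y_u)e(Y_u)e(Y_u)^\top,$$

$$(Ug)(u)=w(u,Y_u)\,e(Y_u)\,e(u)^\top g(Y_u).$$

These three objects vanish outside $H_Q$. We take $m$ independent paths, indexed by $i$, with $\mu:=mh\ge1$. We prove a law of large numbers for each term of (15), starting with a general fact.

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be independent copies of a continuous real process $\xi$ on $[0,1]$. Suppose that $\xi$ vanishes outside an event of probability at most $Ch$, and that*

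$$\mathbb E\,\xi(0)^4\le Ch,\qquad\mathbb E|\xi(z)-\xi(z')|^4\le Ch|z-z'|^2.\tag{16}$$

*Then $\mathbb E\sup\xi^4\le Ch$ and $\mathbb E\sup|\sum_i(\xi_i-\mathbb E\xi_i)|^4\le C\mu^2$.*

**Proof of Lemma 1.** The first bound is Kolmogorov's inequality (Section 9.1). By the Cauchy–Schwarz inequality, $\mathbb E\xi(0)^2\le Ch$ and $\mathbb E|\xi(z)-\xi(z')|^2\le Ch|z-z'|$. Expanding the fourth moment of a sum of independent centered variables, we see that $\sum_i(\xi_i-\mathbb E\xi_i)$ satisfies (16) with $h$ replaced by $\mu+\mu^2$. Kolmogorov's inequality applies again. □

For $\eta\in(0,1/2)$, let $\chi(y)=\min\{1,{\rm dist}(y,\mathbb R\setminus[0,1])/\eta\}$ and $\Psi^\eta(u)=\chi(Y_u)\Psi(u)$.

**Lemma 2.** *The entries of $M$ satisfy (16). So do the entries of $\Psi^\eta$, with a constant depending on $\eta$.*

**Proof of Lemma 2.** For $0\le y<y'\le1$, let $O$ be the time spent by $Y$ in $(y,y']$. The Markov property and the density bounds give, for $k\le4$,

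$$\mathbb E\,O^k\le Ch\,(y'-y)^k\int_{0<u_1<\dots<u_k<1}\prod_{j=2}^k(u_j-u_{j-1})^{-1/2}\,du\le Ch\,(y'-y)^k.$$

Taking $y=0$ and $y'\downarrow0$, Fatou's lemma yields $\mathbb E(L_1^0)^4\le Ch$.

With $F(z)=(z-y)^+-(z-y')^+$, Tanaka's formula reads

$$\tfrac12(L_u^y-L_u^{y'})=F(Y_u)-F(Y_0)-\int_0^u\mathbf 1_{(y,y']}(Y)\,dY.$$

We have $|F(Y_u)-F(Y_0)|\le(y'-y)\mathbf 1_{H_Q}$. By the Burkholder–Davis–Gundy inequality, the fourth moment of the integral is at most $C\,\mathbb E(O^2+O^4)$. Therefore

$$\sup_u\mathbb E|L_u^y-L_u^{y'}|^4\le Ch(y'-y)^2.$$

The claim for $M$ follows from the identity $M(y)=e(1)e(1)^\top L_1^y-\int_0^1(ee^\top)'(u)L_u^y\,du$.

The matrix $\Psi^\eta$ is bounded and vanishes outside $H_Q$. Moreover,

$$\|\Psi^\eta(u)-\Psi^\eta(u')\|_{\rm op}\le C_\eta\big(|u-u'|^{1/2}+|Y_u-Y_{u'}|\big)\big(\mathbf 1_{[0,1]}(Y_u)+\mathbf 1_{[0,1]}(Y_{u'})\big).$$

Integrating the fourth power against (14) gives (16). □

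The cross term is the delicate one. The operator $U^*U$ is a multiplication operator, so $U$ is not compact unless it vanishes. We use instead that an alternating product of four independent copies is Hilbert–Schmidt.

**Lemma 3.** *The operator $S=\sum_{i=1}^m(U_i-\mathbb EU_i)$, where the expectation is taken in the weak sense, satisfies $\mathbb E\|S\|_{\rm op}^4\le C\mu^3$.*

**Proof of Lemma 3.** The occupation times formula gives $\|U\|_{\rm op}^2\le C\sup_{y\in[0,1]}L_1^y$. Since $L_1^y$ is the first entry of $M(y)$, Lemmas 1 and 2 and (13) yield

$$\mathbb E\|U\|_{\rm op}^k\le Ch,\qquad 1\le k\le4.\tag{17}$$

Let $\Pi_k$ be the projection of $\mathbb H$ on functions that are constant on the dyadic intervals $B'$ of length $2^{-k}$. For $f,f'\in\mathbb H$,

$$|\langle\Pi_kU^*f,\Pi_kU^*f'\rangle|\le C\iint|f(u)|\,|f'(u')|\;2^k\sum_{B'}\mathbf 1_{B'}(Y_u)\mathbf 1_{B'}(Y_{u'})\,du\,du'.$$

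We take expectations, apply (14) and let $k\to\infty$. By Fatou's lemma,

$$\mathbb E|\langle U^*f,U^*f'\rangle|\le Ch\iint\frac{|f(u)|\,|f'(u')|}{|u-u'|^{1/2}}\,du\,du'.\tag{18}$$

Consider the bounded nonnegative operator $\Gamma=\mathbb E[U_2^*U_1U_1^*U_2]$. Apply (18) conditionally on $U_2$, with $f=U_2g$ and $f'=U_2g'$, and then use (14) once more. This gives

$$|\langle g,\Gamma g'\rangle|\le Ch^2\iint_{[0,1]^2}|g(y)|\,|g'(y')|\Big(\int_0^1e^{-c(y-y')^2/z}\,\frac{dz}z\Big)dy\,dy'.$$

The inner integral is at most $C(1+|\log|y-y'||)$, which is square integrable. Taking for $g,g'$ the normalized dyadic indicators multiplied by coordinate vectors, we get $\|\Pi_k\Gamma\Pi_k\|_{\rm HS}\le Ch^2$ for every $k$. Hence $\|\Gamma\|_{\rm HS}\le Ch^2$.

For any deterministic bounded operator $G$, summing over an orthonormal basis gives $\mathbb E\|U_1^*U_2G\|_{\rm HS}^2=\|\Gamma^{1/2}G\|_{\rm HS}^2$. We use this identity twice, with an adjoint in between:

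$$\mathbb E\|U_1^*U_2U_3^*U_4\|_{\rm HS}^2=\mathbb E\|\Gamma^{1/2}U_3^*U_4\|_{\rm HS}^2=\mathbb E\|U_4^*U_3\Gamma^{1/2}\|_{\rm HS}^2=\|\Gamma\|_{\rm HS}^2\le Ch^4.\tag{19}$$

Put $\bar U_i=U_i-\mathbb EU_i$. Centering with respect to one path is an orthogonal projection in the space of square integrable random Hilbert–Schmidt operators. So the bound $Ch^4$ in (19) also holds for the $\bar U_i$.

Now $\|S\|_{\rm op}^4=\|S^*SS^*S\|_{\rm op}$. We expand

$$S^*SS^*S=\sum_{i_1,\dots,i_4}\bar U_{i_1}^*\bar U_{i_2}\bar U_{i_3}^*\bar U_{i_4}=\Sigma_1+\Sigma_2,$$

where $\Sigma_1$ collects the terms with four distinct indices. Two such terms are orthogonal unless they have the same set of indices. Thus $\mathbb E\|\Sigma_1\|_{\rm HS}^2\le Cm^4h^4$, and $\mathbb E\|\Sigma_1\|_{\rm op}\le C\mu^2$.

For $j\le3$, there are at most $Cm^j$ terms with exactly $j$ distinct indices. By independence and (17), each has expected operator norm at most $Ch^j$. Hence $\mathbb E\|\Sigma_2\|_{\rm op}\le C\mu^3$. □

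We can now finish the proof of Theorem 1. Let $q^\eta$ be the right-hand side of (15) with $\Psi$ replaced by $\Psi^\eta$, so that $q\ge q^\eta$. The bounds on the density of $Y_u$ give

$$\mathbb Eq(v)\ge ch\|v\|^2,\qquad \mathbb E(q-q^\eta)(v)\le C\eta h\|v\|^2.$$

Fix $\eta$ small enough that $\mathbb Eq^\eta(v)\ge c_1h\|v\|^2$ for a constant $c_1>0$. Then, for all $v$ simultaneously,

$$\sum_{i=1}^mq_i(v)\ge(c_1\mu-\Xi)\|v\|^2,$$

where

$$\Xi=\sup_y\Big\|\sum_i(M_i-\mathbb EM_i)(y)\Big\|_{\rm op}+\sup_u\Big\|\sum_i(\Psi_i^\eta-\mathbb E\Psi_i^\eta)(u)\Big\|_{\rm op}+\|S\|_{\rm op}.$$

Lemmas 1 to 3 give $\mathbb E\,\Xi\le C\mu^{3/4}$. So there is a constant $\mu_0\ge1$ such that $\mathbb P(\Xi\le c_1\mu/2)\ge1/2$ when $\mu\ge\mu_0$. Take $m=\lceil\mu_0/h\rceil$ and return to the original variables. For a constant $c_2>0$, with probability at least $1/2$,

$$\sum_{i=1}^m\int(v^2\mathbf 1_Q)(t,X_i(t))\,dt\ge c_2\,m\|v\|_Q^2\quad\text{for all }v\in V(Q).\tag{20}$$

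From $N-1$ of the paths, form $k=\lfloor(N-1)/m\rfloor$ disjoint groups of size $m$. If $k=0$, then $Nh\le C$ and the theorem is trivial. Otherwise $km\ge N/4$. By Hoeffding's inequality, with probability at least $1-e^{-k/8}$, at least $k/4$ groups satisfy (20). All other paths contribute nonnegative terms to (5), so (7) holds with $\tau_0=\min(1,c_2/16)$. Since $k\ge cNh$, the theorem follows. □

### 8.2. Proof of Theorem 2

(i) Let $l$ be the smallest integer with $2^l\ge8D_0$, and take $\tau=\tau_0$. By Theorem 1, all $8^l$ boxes of $\mathcal Q_l$ are stable with the stated probability. We work on this event. Let $v\in S_{\mathbf m}$.

Suppose first that $m_1\le D_0^2$. On $Q=J\times B$, the function $g_Q(x)=\inf_{t\in J}|v(t,x)|$ belongs to $V(Q)$, and

$$g_Q(x)\le|v(t,x)|\le g_Q(x)+\int_J|\partial_tv(t',x)|\,dt'.$$

The left inequality and stability give $\|v\|_{N,\mathbf I}^2\ge\tau_0\sum_Q\|g_Q\|_Q^2$. The right inequality gives

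$$\|v\|\le\Big(\sum_Q\|g_Q\|_Q^2\Big)^{1/2}+|J|\,\|\partial_tv\|.$$

By Parseval's identity, $|J|\,\|\partial_tv\|\le\pi m_14^{-l}\|v\|\le\|v\|/2$. Therefore $\|v\|_{N,\mathbf I}^2\ge\tau_0\|v\|^2/4$.

If $m_2\le D_0$, exchange the two variables and use $|B|\,\|\partial_xv\|\le\pi m_22^{-l}\|v\|\le\|v\|/2$.

(ii) Let $h=2^{-l}$ lie between $\eta\log N/(2N)$ and $\eta\log N/N$, where $\eta$ is a small constant. Choose $\lfloor\sqrt N\rfloor$ boxes of $\mathcal Q_l$ with the same time interval and at mutual distances at least $c/\sqrt N$. Let $E_Q$ be the event that none of the $N$ graphs meets the closure of $Q$, and let $Z=\sum_Q\mathbf 1_{E_Q}$, the sum being over the chosen boxes.

By (13), $\mathbb P(E_Q)=(1-\mathbb P(H_Q))^N\ge N^{-1/4}$ for small $\eta$ and large $N$. Hence $\mathbb EZ\to\infty$. For $Q\neq Q'$, (4) gives $\mathbb P(H_Q\cap H_{Q'})\le2e^{-c/(Nh^2)}=o(1/N)$. So, uniformly in the pair,

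$$\mathbb P(E_Q\cap E_{Q'})\le(1+o(1))\,\mathbb P(E_Q)\mathbb P(E_{Q'}).$$

Chebyshev's inequality shows that $Z/\mathbb EZ\to1$ in probability.

Let $v_Q\in S_{\mathbf m}$ be the product of the two Dirichlet kernels centered at the center of $Q$, normalized by $\|v_Q\|=1$. On the circle of length one, the square of the normalized kernel with $m$ terms is at most $1/(m\sin^2\pi z)$. Therefore

$$\int_{\mathbf I\setminus Q}v_Q^2\le\frac C{m_1h^2}+\frac C{m_2h}=:\vartheta_N\to0.$$

On $E_Q$, only $\mathbf I\setminus Q$ contributes to $\|v_Q\|_{N,\mathbf I}^2$. Independence of the paths and (3) give

$$\mathbb E[\mathbf 1_{E_Q}\|v_Q\|_{N,\mathbf I}^2]\le C\vartheta_N(1-\mathbb P(H_Q))^{N-1}\le C\vartheta_N\mathbb P(E_Q).$$

Summing over the chosen boxes, $\mathbb E[Z\lambda_{\min}(\widehat\Theta_{\mathbf m})]\le C\vartheta_N\mathbb EZ$. Since $Z/\mathbb EZ\to1$ in probability, the claim follows. □

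### 8.3. Proof of Theorem 3

On a stable box, $\widehat a_Q-a_Q$ is the projection of $a-a_Q$ on $V(Q)$ for the empirical scalar product. By (7) and Pythagoras' theorem,

$$\|\widehat a_Q-a\|_Q^2\le\|a-a_Q\|_Q^2+\tau^{-1}\|a-a_Q\|_{N,Q}^2.\tag{21}$$

If $a\in V(\mathbf I)$, the right-hand side vanishes. Theorem 1 with $l=0$ then proves the last assertion.

In general, let $Q\in\mathcal Q_l$ with $l<\ell$. If $Q$ is a leaf, one of its children is not stable, and this remains true when path $i$ is omitted from (5). Let $F_{Q,i}$ be the event that some child of $Q$ is not stable without path $i$. It is independent of $X_i$, and its probability is at most $Ce^{-cN2^{-l}}$ by Theorem 1. With (3), we get

$$\begin{aligned}\mathbb E\big[\mathbf 1_{\{Q\text{ is a leaf}\}}\|a-a_Q\|_{N,Q}^2\big]&\le\frac1N\sum_{i=1}^N\mathbb P(F_{Q,i})\int_Q(a-a_Q)^2p_t(x)\,dt\,dx\\&\le Ce^{-cN2^{-l}}\|a-a_Q\|_Q^2.\end{aligned}\tag{22}$$

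Likewise, $\mathbb P(Q\text{ is a leaf})\le Ce^{-cN2^{-l}}$. Both final bounds also hold for $l=\ell$, because $N2^{-\ell}\le2$. We sum (21) over the leaves and add the contribution of the event that $\mathbf I$ is not stable:

$$\mathbb E\|\widehat a-a\|^2\le\frac C\tau\sum_{l=0}^\ell e^{-cN2^{-l}}\sum_{Q\in\mathcal Q_l}\|a-a_Q\|_Q^2+Ce^{-cN}.\tag{23}$$

Apply Whitney's inequality (Section 9.2) to (6), first in $t$ and then in $x$. This is legitimate because differences in $t$ commute with $P_B$. Summing over the boxes gives

$$\sum_{Q\in\mathcal Q_l}\|a-a_Q\|_Q^2\le\frac C{|J||B|}\int_0^{|J|}\!\!\int_0^{|B|}\|\nabla_{1,u}^r\nabla_{2,z}^ra\|^2\,dz\,du\le C\omega_r(a;|J|,|B|)^2.$$

A difference with step $ku$ is a sum of $k$ translated differences with step $u$. Hence $\omega_r(a;k\delta_1,k'\delta_2)\le(kk')^r\omega_r(a;\delta_1,\delta_2)$ for positive integers $k,k'$. With $\lambda_l=N2^{-l}\ge1$, it follows that

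$$\omega_r(a;|J|,|B|)\le C\lambda_l^{3r}\,\omega_r(a;N^{-2},N^{-1}).$$

The $\lambda_l$ form a geometric sequence, so $\sum_{l\le\ell}\lambda_l^{6r}e^{-c\lambda_l}\le C$. Inserting these bounds in (23) proves (8). □

### 8.4. Proof of Theorem 4

The upper bound follows from (8) and (9).

For the lower bound, fix a nonzero smooth function $\phi$ with compact support in $(0,1)^2$. For a box $Q$, let $\phi_Q$ be $\phi$ composed with the affine rescaling of $Q$ onto the unit square. Let $\eta,\gamma$ be small constants, and let $h=2^{-l}$ lie between $\eta/(2N)$ and $\eta/N$. Take $b=0$ and

$$a_\theta=1+\gamma h^s\sum_{Q\in\mathcal Q_l}\theta_Q\phi_Q,\qquad\theta\in\{0,1\}^{\mathcal Q_l}.$$

For $\alpha\in\mathcal D$, we have $|\partial_t^{\alpha_1}\partial_x^{\alpha_2}a_\theta|\le C\gamma h^{s-2\alpha_1-\alpha_2}\le C\gamma$. Since $s\ge1$, we also have $|a_\theta-1|+|\partial_xa_\theta|\le C\gamma$ and

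$$|a_\theta(t,x)-a_\theta(t',x)|\le C\gamma h\min(1,|t-t'|/h^2)\le C\gamma|t-t'|^{1/2}.$$

Thus $(0,a_\theta)\in\mathcal W(\mathcal D,R)$ for small $\gamma$.

Suppose that $\theta$ and $\theta'$ differ only at $Q$. Drive the two systems by the same Brownian motions. The coefficients are Lipschitz, so by pathwise uniqueness the two systems coincide unless a graph meets the closure of $Q$. By (13), the total variation distance between their laws is at most $CNh\le1/2$ for small $\eta$. Assouad's lemma (Section 9.3) bounds the minimax risk from below by

$$\frac18\gamma^2h^{2s}\sum_Q\|\phi_Q\|_Q^2\ge cN^{-2s}.\qquad□$$

### 8.5. Proof of Theorem 5

Set $\rho_0=(Nn)^{-\bar\beta/(2\bar\beta+2)}$ and $\rho=\max(\rho_0,N^{-s})$. The condition $n\ge N^{\bar\beta}$ is equivalent to $\rho_0\ge n^{-1/2}$.

Let $\mathcal R_l$ be the partition of $\mathbf I$ with $2^{l\beta_2}$ equal intervals in time and $2^{l\beta_1}$ equal intervals in space. Put $\delta_l=2^{-l\beta_1\beta_2}$. For $Q=J\times B\in\mathcal R_l$,

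$$|J|^{\beta_1}\asymp|B|^{\beta_2}\asymp\delta_l,\qquad|Q|\asymp\delta_l^{2/\bar\beta},\qquad\max(|J|^{1/2},|B|)\asymp\delta_l^{1/s}.\tag{24}$$

**Upper bound.** We may assume that $N\ge2$ and that $n$ exceeds a large constant. Otherwise $\rho\ge c$ and the zero estimator suffices.

Let $\ell$ now be the largest $l$ with $\delta_l\ge\rho$, and take $r=\max(\beta_1,\beta_2)$. We repeat the construction of Section 3 with the partitions $\mathcal R_l$ and a small constant $\tau$. We replace $V(Q)$ by the space $\mathcal P(Q)$ of polynomials of degree less than $r$ in each variable, and (5) by

$$\|v\|_{N,n,Q}^2=\frac\Delta N\sum_{i=1}^N\sum_{k=0}^{n-1}(v^2\mathbf 1_Q)(t_k,X_i(t_k)).$$

On each leaf, the estimator $\check a$ is the least squares fit to the responses $Z_{ik}=(X_i(t_{k+1})-X_i(t_k))^2/\Delta$. The Itô isometry, assumption [H] and (4) give

$$Z_{ik}=a(t_k,X_i(t_k))+d_{ik}+\xi_{ik},$$

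where $|d_{ik}|\le C\sqrt\Delta$ and the $\xi_{ik}$ are martingale differences in $k$ with conditional variances at most $C$.

*Stability.* Let $Q\in\mathcal R_l$ with $l\le\ell$. Then $\Delta/|J|\le C\Delta/\rho\le Cn^{-1/2}$. The Riemann sum on $J$ of the square of a polynomial of degree less than $r$ has relative error at most $C\Delta/|J|$. So (3) gives $\mathbb E\|v\|_{N,n,Q}^2\ge c\|v\|_Q^2$ on $\mathcal P(Q)$.

Let $O=\Delta\sum_{k<n}\mathbf 1_Q(t_k,X(t_k))$, so that $\mathbb EO\le C|Q|$. We use Kac's moment argument, as does Ribordy [16]. By (2), given the path up to a time $t_j\in J$, the terms $k\ge j$ of $O$ have total expectation at most

$$\kappa=\Delta+C\min(|J|,|B||J|^{1/2}).$$

Ordering the indices and conditioning successively gives $\mathbb EO^p\le C\,p!\,\kappa^{p-1}|Q|$ for all $p\ge1$. By (24),

$$\kappa/|Q|\le C\big(n^{-1}\delta_l^{-2/\bar\beta}+\delta_l^{-1/s}\big)\le CN2^{-(\ell-l)/2}.$$

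Indeed, both terms in parentheses are at most $N$ for $l=\ell$, and each is divided by at least $\sqrt2$ when $l$ decreases by one.

Let $(\pi_j)$ be an orthonormal basis of $\mathcal P(Q)$. In this basis, each entry of the Gram matrix of one path is at most $CO/|Q|$ in absolute value. Bernstein's inequality (Section 9.1), applied to the $r^4$ entries, gives for small $\tau$

$$\mathbb P(Q\text{ is not stable})\le C\exp(-c2^{(\ell-l)/2}).\tag{25}$$

The same bound holds with one path omitted.

*Risk.* Let $a_Q$ now denote $P_JP_Ba$. Polynomial approximation in each variable and (24) give

$$\sum_{Q\in\mathcal R_l}\|a-a_Q\|_Q^2\le C\big(|J|^{2\beta_1}\|\partial_t^{\beta_1}a\|^2+|B|^{2\beta_2}\|\partial_x^{\beta_2}a\|^2\big)\le C\delta_l^2.$$

By [H-(iii)], $a$ differs on $Q$ by at most $K|J|^{1/2}$ from a function of $x$ alone. Hence $|\partial_ta_Q|\le C|J|^{-1/2}$, and $a-a_Q$ varies by at most $C\sqrt\Delta$ over one time step in $Q$. Comparing sums with integrals, we get

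$$\mathbb E\|a-a_Q\|_{N,n,Q}^2\le C(\|a-a_Q\|_Q^2+\Delta|Q|).$$

Let $\nu_Q$ be the vector with coordinates $\frac\Delta N\sum_{i,k}\xi_{ik}(\pi_j\mathbf 1_Q)(t_k,X_i(t_k))$. Orthogonality of the $\xi_{ik}$ gives $\mathbb E|\nu_Q|^2\le C/(Nn)$. On a leaf, the normal equations and stability yield

$$\|\check a-a_Q\|_Q^2\le C\big(\|a-a_Q\|_{N,n,Q}^2+\Delta\|1\|_{N,n,Q}^2+|\nu_Q|^2\big).$$

We sum over the leaves. The approximation terms are handled as in (22), using (25). The terms $\Delta\|1\|_{N,n,Q}^2$ sum to at most $T\Delta$. The terms $|\nu_Q|^2$ are summed over all boxes of level at most $\ell$, of which there are at most $C\rho^{-2/\bar\beta}$. We obtain

$$\mathbb E\|\check a-a\|^2\le C\sum_{l=0}^\ell e^{-c2^{(\ell-l)/2}}(\delta_l^2+\Delta)+C\Delta+\frac{C\rho^{-2/\bar\beta}}{Nn}.$$

The term $l=0$ also covers the event that $\mathbf I$ is not stable. Since $\delta_l\le C2^{(\ell-l)\beta_1\beta_2}\rho$, $\Delta\le T\rho^2$ and $\rho\ge\rho_0$, the right-hand side is at most $C\rho^2$.

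**Lower bound.** The term $N^{-2s}$ follows from Theorem 4, so it remains to obtain $\rho_0^2$. Let $l$ be the largest integer with $\delta:=\delta_l\ge\rho_0$. For $Q\in\mathcal R_l$,

$$\min(|J|,|B|)\ge c\delta,\qquad\Delta\le T\delta^2,\qquad Nn\delta^2|Q|\le C.\tag{26}$$

For $\theta\in\{0,1\}^{\mathcal R_l}$ and a small constant $\gamma$, define

$$F_\theta(t,x)=x+\gamma\delta|B|\sum_Q\theta_Q\phi_Q(t,x).$$

The map $F_\theta(t,\cdot)$ is an increasing diffeomorphism that preserves each spatial interval of the partition. Define $X$ by $F_\theta(t,X(t))=x_0+W(t)$. By Itô's formula, $X$ solves (1) with

$$a_\theta=(\partial_xF_\theta)^{-2},\qquad b_\theta=-\frac{\partial_tF_\theta+\frac12a_\theta\,\partial_x^2F_\theta}{\partial_xF_\theta}.$$

By (26), $|b_\theta|+|a_\theta-1|\le C\gamma$. For $1\le j\le\beta_1$ and $1\le k\le\beta_2$, we have $|\partial_t^ja_\theta|\le C\gamma\delta|J|^{-j}\le C\gamma$ and $|\partial_x^ka_\theta|\le C\gamma\delta|B|^{-k}\le C\gamma$. So $(b_\theta,a_\theta)\in\mathcal W(\mathcal D,R)$ for small $\gamma$. The two possible restrictions of $a_\theta$ to $Q$ are at squared distance at least $c\gamma^2\delta^2|Q|$.

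Let $\theta,\theta'$ differ only at $Q$, with $\theta_Q=0$, and put $G=\gamma\delta|B|\phi_Q$. Then $F_{\theta'}(t,x)=F_\theta(t,x)+G(t,F_\theta(t,x))$. Transform the observations by the bijection $Y(t)=F_\theta(t,X(t))$. Under $\theta$, the process $Y$ is a Brownian motion. Under $\theta'$, so is $Y(t)+G(t,Y(t))$.

Let $y_k$ and $g_k$ be the increments of $Y(t)$ and $G(t,Y(t))$ over $[t_k,t_{k+1}]$, and let $z_k=\partial_xG(t_{k+1},Y(t_{k+1}))$. For one path, the log-likelihood ratio of $\theta$ against $\theta'$ is

$$\sum_{k=0}^{n-1}\Big(-\log(1+z_k)+\frac{y_kg_k}\Delta+\frac{g_k^2}{2\Delta}\Big).$$

Gaussian integration by parts gives $\mathbb E_\theta[y_kg_k]=\Delta\,\mathbb E_\theta z_k$. Since $z-\log(1+z)\le z^2$ for $|z|\le1/2$, the Kullback–Leibler divergence for one path is at most

$$\sum_k\Big(\mathbb E_\theta z_k^2+\frac{\mathbb E_\theta g_k^2}{2\Delta}\Big).$$

We have $|\partial_xG|\le C\gamma\delta\mathbf 1_Q$ and $|\partial_tG|+|\partial_x^2G|\le C\gamma\mathbf 1_Q$. By (3), (26) and Itô's formula,

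$$\sum_k\mathbb E_\theta z_k^2\le C\gamma^2\delta^2n|Q|,\qquad\sum_k\mathbb E_\theta g_k^2\le C\gamma^2(\delta^2+\Delta)|Q|.$$

By (26), the divergence for $N$ paths is at most $C\gamma^2$. For small $\gamma$, Pinsker's inequality bounds the total variation distance by $1/2$. Assouad's lemma gives the lower bound $c\delta^2\ge c\rho_0^2$. □

## 9. Appendix

### 9.1. Kolmogorov's and Bernstein's inequalities

Let $\zeta$ be a continuous real process on $[0,1]$ with $\mathbb E\zeta(0)^4\le v$ and $\mathbb E|\zeta(z)-\zeta(z')|^4\le v|z-z'|^2$. Then $\mathbb E\sup\zeta^4\le Cv$, with a universal constant (Revuz and Yor [15], Theorem I.2.1 and its proof).

Let $\zeta_1,\dots,\zeta_N$ be *i.i.d.* with $\mathbb E|\zeta_1|^p\le p!\,C_0^p\,v^{p-1}$ for all integers $p\ge2$. Then, for $z>0$,

$$\mathbb P\Big(\Big|\frac1N\sum_i(\zeta_i-\mathbb E\zeta_i)\Big|\ge z\Big)\le2\exp\Big(-\frac{Nz^2}{2v(2C_0^2+C_0z)}\Big)$$

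(Boucheron *et al.* [1], Section 2.8).

### 9.2. Whitney's inequality

For $f\in\mathbb L^2(J)$,

$$\int_J(f-P_Jf)^2\le\frac{C_r}{|J|}\int_0^{|J|/r}\int_{\{t:\ t,\,t+ru\in J\}}|\nabla_u^rf(t)|^2\,dt\,du.$$

This is Whitney's theorem written with the averaged modulus of smoothness (DeVore and Lorentz [5], Chapter 6, Sections 4 and 5).

### 9.3. Assouad's lemma

Let $\mathcal Q$ be a finite partition of $\mathbf I$, and let functions $a_\theta$ and laws $\mathbb P_\theta$ be indexed by $\theta\in\{0,1\}^{\mathcal Q}$. Suppose that the restriction of $a_\theta$ to $Q$ depends only on $\theta_Q$, and that its two possible values are at distance $d_Q$ in $\mathbb L^2(Q)$. Suppose also that laws whose indices differ in one coordinate are at total variation distance at most $1/2$. Then every estimator $T_N$ satisfies

$$\max_\theta\mathbb E_\theta\|T_N-a_\theta\|^2\ge\frac18\sum_Qd_Q^2.$$

This follows by averaging over $\theta$ and applying the two-point bound on each box, see Tsybakov [17], Section 2.7.
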